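# Stretched-Exponential Convergence for Split Variational Inclusion and Fixed Point Problems with Log-Exp-Analytic Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Viscosity methods for split variational inclusion and fixed point problems converge strongly, but on problems given by elementary formulas their error can decay as slowly as $1/\log\cdots\log N$. We construct one algorithm that converges strongly to the same solution for every consistent problem in Hilbert spaces. If the spaces are finite-dimensional and the data are definable on bounded sets from restricted analytic functions and the exponential, its error after $N$ evaluations is eventually at most $\exp(-N^c)$, where $c>0$ depends on the problem. No error bound or constraint qualification is assumed. We also prove two lower bounds for deterministic methods in the plane. No method attains one exponent $c$ on all these problems. If the data are only definable in some o-minimal structure, no method can guarantee even an iterated logarithmic rate.**

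***Index Terms*—Split variational inclusion problem, Fixed point problem, Rate of convergence, Extrapolation, O-minimal structures**

## I. Introduction

The split variational inclusion problem, a case of the problem posed by Moudafi [1] in 2011, asks for $x\in H_1$ with

$$0\in B_1(x),\qquad 0\in B_2(Ax). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $B_1,B_2$ are maximal monotone. Write $\Gamma$ for the solution set and $J_i=(I+\lambda B_i)^{-1}$, with $\lambda>0$ fixed.

In 2012, Byrne et al. [2] studied the iteration $x_{n+1}=J_1(x_n+\tau A^*(J_2-I)Ax_n)$. Kazmi and Rizvi [3] and Sitthithakerngkiet et al. [4] added viscosity terms and fixed point constraints. In 2017, Che and Li [5] proposed $x_{n+1}=W_{a_n}x_n$, where

$$W_t=U\big(t\xi f+(I-tD)S\big),\qquad U=J_1\big(I+\tau A^*(J_2-I)A\big)J_1. \tag{2}$$

The mapping $S$ is nonexpansive, $f$ is a contraction and $D$ is strongly positive. They proved strong convergence to the point $z\in\Omega=\Gamma\cap F(S)$ determined by

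$$\langle (D-\xi f)z,\ z-p\rangle\le 0\qquad(p\in\Omega). \tag{3}$$

They supported the rapidity of the method by experiments. This leaves open how rapidly $z$ can be computed when the problem is explicit but degenerate.

The familiar fast rates rest on polynomial growth. Hölder error bounds give polynomial rates for averaged iterations [6] and Halpern iterations [7]. Quartic growth allows nearly linear convergence in smooth minimization [8]. In finite dimensions, a cutting-plane method [9] applied to $W_t$ converges linearly if the fixed point of $W_t$ approaches $z$ like a power of $t$. Extrapolation along a path with a power or Puiseux expansion is also well established [10], [11], [12].

Exponentials and logarithms remove this polynomial behaviour. Feasibility problems over the exponential cone need not have a Hölder error bound [13], and the resulting guarantees can be logarithmic [14]. Example 5.1 shows that (2) can be as slow as any iterated logarithm. Moreover, no sequence transformation accelerates all logarithmically convergent sequences [15].

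We prove that rapid convergence is nevertheless possible. Theorem 3.1 gives one strongly convergent algorithm that needs only $(\log(1/\varepsilon))^{O(1)}$ evaluations on each finite-dimensional log-exp-analytic problem, as defined in Section II. The exponent depends on the problem. Theorem 3.2 shows that, for deterministic methods, this dependence is unavoidable and o-minimality alone is insufficient. The results are asymptotic, and the constants in our construction are far too large for practical use.

The main step is an estimate for derivatives of all orders of a log-exp-analytic function, in which each of finitely many scales matters only until it becomes negligible. Its proof uses the tower of monomials familiar from [16] and from transseries. The closest structural result is the continuation theory of Kaiser and Speissegger [17]. We combine the estimate with Henrici's numerical form of analytic continuation [18] and a selection rule of Goldenshluger–Lepski type [19].

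## II. Preliminaries

Throughout, $\Omega\ne\emptyset$, $\tau>0$, $\tau\|A\|^2<1$, $\xi>0$, and $f$ has Lipschitz constant $\beta<1$. The operator $D$ is self-adjoint, with

$$\bar\gamma I\le D\le I,\qquad \delta:=\bar\gamma-\xi\beta>0 .$$

The bound $D\le I$ is a normalization, since scaling $D$ and $\xi$ together does not change (3). The mapping $U$ is nonexpansive. For $0<t\le1$, $W_t$ is therefore a $(1-\delta t)$-contraction [5, Lemma 3.4]. Denote its fixed point by $x(t)$. The following fact is standard.

**Lemma 2.1** The curve $x(t)$ is bounded and converges strongly to $z$ as $t\to0$.

Proof. Put $y=t\xi f(x(t))+(I-tD)Sx(t)$, so that $x(t)=Uy$ and $\|x(t)-z\|\le\|y-z\|$. The vector $y-z-t(\xi f(z)-Dz)$ has norm at most $(1-\delta t)\|y-z\|$. Hence

$$\delta\|y-z\|^2\le\langle \xi f(z)-Dz,\ y-z\rangle. \tag{4}$$

Thus $y$ is bounded and $y-SUy\to0$. Firm nonexpansiveness of the resolvents gives, for every $p$,

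$$\|Up-z\|^2\le\|p-z\|^2-\|p-J_1p\|^2-\tau(1-\tau\|A\|^2)\|(J_2-I)AJ_1p\|^2 .$$

It follows that $F(SU)=\Omega$. By demiclosedness, all weak cluster points of $y$ lie in $\Omega$. Now (3) and (4) give $y\to z$. ∎

A *restricted analytic function* is the restriction to $[-1,1]^r$ of a function analytic near that cube, extended by zero. The structure $\mathbb R_{\mathrm{an,exp}}$ is the real field expanded by these functions and $\exp$. Unless another structure is named, *definable* refers to this one.

We call the problem *log-exp-analytic* if $H_1,H_2$ are finite-dimensional and the restrictions of $J_1,J_2,S,f$ to every ball are definable. Then $x(t)$ is definable. Write $\exp_a$ and $\log_a$ for the $a$-fold iterates of $\exp$ and $\log$.

**Lemma 2.2** [16], [20] The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal. The germs at $+\infty$ of definable functions form a field $\mathcal H$ closed under differentiation, and each germ is eventually monotone. Each germ is obtained from the variable and real constants by finitely many applications of arithmetic operations, restricted analytic functions, $\exp$ and $\log$. Each is eventually bounded by some $\exp_a$.

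In particular, the derivative of a bounded germ has a limit, which must be zero. If $\varphi\in\mathcal H$ tends to $+\infty$, then $\varphi'/\varphi^2$ eventually decreases to zero, and $e^v\varphi'(v)$ eventually increases to infinity. Consequently, for large $v$,

$$0<\varphi'\le\varphi^2,\qquad -1\le\varphi''/\varphi'\le2\varphi'/\varphi. \tag{5}$$

**Lemma 2.3** (Newman [21]) If $q(p)=\sum_i c_ie^{-v_ip}$ with real $c_i$ and distinct $v_i>0$, then on every half-line $[p_0,\infty)$,

$$\sup|q'|\le11\Big(\sum_i v_i\Big)\sup|q|.$$

**Lemma 2.4** [22], [23] Let $1\le M_0\le M_1\le\cdots$, let $M_n/n!$ be log-convex, and suppose $\sum M_{n-1}/M_n=\infty$. There is an o-minimal expansion of the real field that defines $\exp$ and the restriction to $[-1,1]$ of every $w\in C^\infty[-2,2]$ satisfying $|w^{(n)}|\le C^{n+1}M_n$ for some $C$ and all $n$.

## III. Main Results

We first estimate derivatives and turn the estimate into an extrapolation procedure. The algorithm, its convergence theorem and the lower bounds follow. Write $g^{[n]}=g^{(n)}/n!$.

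A *gauge* is a function

$$\Lambda(n,v)=C\Big(1+\sum_{i:\ \psi_i(v)\le2\log n}\psi_i'(v)\Big),$$

where $\psi_1,\dots,\psi_l\in\mathcal H$ tend to $+\infty$ and $v$ is large. Gauges are nondecreasing in $n$, and a sum of gauges is bounded by a gauge.

**Lemma 3.1** For every bounded $g\in\mathcal H$ there are a gauge $\Lambda$ and a half-line on which $g$ is smooth and

$$|g^{[n]}(v)|\le\Lambda(n,v)^n\qquad\text{for all } n\ge1. \tag{6}$$

Proof. We prove at the same time that every nonzero $g\in\mathcal H$ satisfies

$$|g^{[n]}|\le|g|\big(\Lambda(n,v)+C|g'/g|\big)^n\qquad\text{for all } n\ge1. \tag{7}$$

Gauges, constants and half-lines may depend on the germs, but never on $n$. The $n$th Taylor coefficient of a composition is unchanged when the inner functions are replaced by their Taylor polynomials of degree $n$. We apply Cauchy's estimate after this replacement.

Step 1. *If $g_1,\dots,g_r\to0$ satisfy (6) and $F$ is a convergent power series, then $F(g_1,\dots,g_r)$ satisfies (6).*

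Take a common gauge and a small fixed $\epsilon>0$. On the complex disc of radius $\epsilon/\Lambda(n,v)$ about $v$, the Taylor polynomials vary by at most $2\epsilon$. For large $v$ their values stay in a polydisc where $F$ is bounded. Cauchy's estimate gives the claim.

Step 2. *If $\varphi\to+\infty$ and $\varphi'$ satisfies (7), then $e^{\pm\varphi}$ satisfy (7) and $e^{-\varphi}$ satisfies (6).*

By (5), there is $L=\Lambda(n,v)+C\varphi'/\varphi$, with $C\ge1$, such that

$$|\varphi^{[k]}|\le\varphi'L^{k-1}\qquad(1\le k\le n).$$

The right side is at most $(L+\varphi')^k$. Thus the Taylor polynomial of $\varphi$ varies by at most $1$ on the disc of radius $1/(2L+2\varphi')$. This gives (7) for $e^{\pm\varphi}$.

The right side is also at most $\varphi L^k$. Thus the polynomial varies by at most $\varphi/2$ on the disc of radius $1/(3L)$, and

$$|(e^{-\varphi})^{[n]}|^{1/n}\le3\Lambda(n,v)+3Ce^{-\varphi/(2n)}\varphi'/\varphi .$$

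Put $\psi=\log\varphi$. If $\psi\le2\log n$, bound the last term by $3C\psi'$. Otherwise $n<\sqrt\varphi$, and (5) bounds it by $3C\varphi e^{-\sqrt\varphi/2}$, which is bounded. This proves (6).

Step 3. *A normal form.*

Let $E\subset\mathcal H$ be a real vector space of analytic germs whose nonzero elements are unbounded. Call $e^\varphi$, $\varphi\in E$, a *monomial*. The ratio of two distinct monomials tends to $0$ or $\infty$. Let $K(E)$ be the ring of germs

$$m\,F(m_1,\dots,m_r), \tag{8}$$

where $m,m_i$ are monomials, $m_i\to0$, and $F$ is a convergent real power series. We claim that every nonzero element has such a representation with $F(0)\ne0$.

Write $\mathbf m^\alpha=\prod m_i^{\alpha_i}$. By Dickson's lemma, every subset of $\mathbb N^r$ has finitely many minimal elements. Hence only finitely many $\alpha$ give any one monomial $\mathbf m^\alpha$, and every nonempty set of these monomials has a largest element. Collect equal monomials in the absolutely convergent series $F(\mathbf m)$. Let $m_*$ be the largest one with a nonzero coefficient $c$. Let $\alpha_1,\dots,\alpha_s$ be the minimal exponents with $\mathbf m^\alpha=o(m_*)$. Then

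$$F(\mathbf m)=m_*\Big(c+\sum_j\frac{\mathbf m^{\alpha_j}}{m_*}F_j(\mathbf m)\Big)$$

with convergent series $F_j$. This proves the claim.

Consequently $K(E)$ is a field, and its bounded elements are convergent series in monomials tending to zero. It is therefore closed under restricted analytic functions. If it contains $E$ and the derivatives of elements of $E$, it is also closed under differentiation and logarithms of positive elements.

Step 4. *Induction.*

Let $E_0$ be the span of $\log v,\log_2v,\dots$. These germs and their derivatives belong to $K(E_0)$. Given $E_j$, extend it to a linear complement $E_{j+1}$ of the bounded elements of $K(E_j)$. Each $K(E_j)$ has the closure properties of Step 3, and $\exp K(E_j)\subset K(E_{j+1})$. By Lemma 2.2, the union of these fields is $\mathcal H$.

Suppose the monomials of $K(E_j)$ satisfy (7), and those tending to zero satisfy (6). Step 1 gives (6) for all bounded elements. A nonzero element is $mu$, where $u$ satisfies (6) and has a finite nonzero limit. Leibniz's rule and $u'/u\to0$ give (7) for $mu$. Step 2 now gives the same hypotheses for the monomials of $K(E_{j+1})$.

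Finally, a monomial $m$ of $K(E_0)$ is a product of powers of $v,\log v,\dots$. For large $v$ it is holomorphic and bounded by $2m(v)$ on the unit disc about $v$. This starts the induction. ∎

The next lemma transports a Taylor polynomial by repeated shifting and truncation.

**Lemma 3.2** Let $g$ be smooth with values in $H_1$, and let $v_{j^*}\le\dots\le v_k$. Suppose that $\rho_k,\dots,\rho_{j^*}\in(0,1]$ and, for $k<j\le j^*$,

$$v_{j-1}-v_j\le\rho_j,\qquad \rho_{j-1}\le2\rho_j,\qquad \|g^{[4^j]}\|\le(4\rho_j)^{-4^j}\ \text{ on }(v_j,v_{j-1}). \tag{9}$$

Let $P_{j^*}$ have degree less than $4^{j^*}$, with $\|(P_{j^*}-g)^{[i]}(v_{j^*})\|\le8^{-4^{j^*}}$ for $i<4^{j^*}$. Let $P_{j-1}$ be the Taylor polynomial of $P_j$ at $v_{j-1}$ of degree less than $4^{j-1}$. Then

$$\|P_k(v_k)-g(v_k)\|\le2^{-4^k}.$$

Proof. We show by descending induction that

$$\|(P_j-g)^{[i]}(v_j)\|\le2^{-4^j}(4\rho_j)^{-i}\qquad(i<4^j).$$

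This holds for $j=j^*$. Assume it for $j$ and put $n=4^j$. Taylor's formula gives

$$\rho_j^i\|(P_j-g)^{[i]}(v_{j-1})\|\le2^{-n}\sum_{s=i}^{n-1}\binom si4^{-s}+\binom ni4^{-n}\le3\cdot2^{-n}.$$

For $i<n/4$ we have $(4\rho_{j-1}/\rho_j)^i\le8^{n/4-1}$. Since $8^{n/4-1}\cdot3\cdot2^{-n}\le2^{-n/4}$, the claim holds for $j-1$. ∎

Each step divides the order by four, so we need routes with few steps. Since the gauge is unknown, we also need a small family of candidate routes.

Fix an integer $h\ge1$ and put

$$\sigma=2^{h+1},\qquad C_h=\big((2h+3)\sigma\big)^{2h+1}.$$

A *grid* is a sequence of consecutive cells $(p_{s-1},p_s]$, $s\ge1$, with $p_0=0$. Its first cell has length $2^{-h}$. Each later cell has the length of its predecessor or half that length. The first $\sigma j$ cells are *visible at level $j$*.

A *plan* is a list of at most $2h$ grids. The uniform grid, whose cells all have length $2^{-h}$, is always adjoined. For $0<v\le j$, let $\rho(j,v)$ be the least length of a cell that contains $v$ and is visible at level $j$. The plan *fits* $g$ if

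$$\|g^{[4^j]}(v)\|\le(4\rho(j,v))^{-4^j}\qquad(j\ge1,\ 0<v\le j).$$

Adding grids preserves this property.

A plan and an integer $k\ge1$ determine a *route*. Start with $v_k=k$ and $\rho_k=2^{-h}$. For $j=k+1,k+2,\dots$, proceed as follows.

- If $\rho(j,v_{j-1})<\rho_{j-1}/2$, *pause*: set $v_j=v_{j-1}$ and $\rho_j=\rho_{j-1}/2$.
- Otherwise *move*: set $\rho_j=\rho(j,v_{j-1})$, and let $v_j$ be the largest endpoint below $v_{j-1}$ of a cell visible at level $j$.

Stop at the first index $j^*$ with $v_{j^*}=0$. During a move, $\rho(j,\cdot)$ is constant on $(v_j,v_{j-1}]$. Hence the route of a fitting plan satisfies (9).

**Lemma 3.3** Every route stops, and $j^*\le C_hk$.

Proof. Say that a grid is *reached* at level $j$ if $v_j\le p_{\sigma j}$. A reached grid stays reached, and the uniform grid is reached initially. The levels thus form at most $2h+1$ consecutive blocks on which the set of reached grids is constant.

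Let a block start at $j$ and contain $j'$. The steps $j+1,\dots,j'$ involve only grids reached at $j$, and only their first $\sigma j$ cells. There are therefore at most $(2h+1)\sigma j$ moves.

Cell lengths do not decrease towards the left. So $\rho(i,v_{i-1})$ is nondecreasing during these steps, and no pause follows a move. This quantity is at least $2^{-h-\sigma j}$, so there are at most $\sigma j$ pauses. Consequently $j'+1\le(2h+3)\sigma j$. Apply this bound to each block. ∎

**Lemma 3.4** Suppose the problem is log-exp-analytic. There are positive integers $a,b$ such that the function

$$g(v)=x(t(v)),\qquad t(v)=1/\exp_a(b+v), \tag{10}$$

is smooth on $[0,\infty)$ and satisfies $\|g(v)-z\|\le2^{-4^v}$. For every sufficiently large $h$, a plan of $h$ grids fits $g$, and $\|g^{[i]}\|\le2^{hi}$ on $[0,1]$ for all $i\ge1$.

Proof. Unless $x(t)=z$ for all small $t$, the definable function $u\mapsto1/\|x(1/u)-z\|$ eventually increases to infinity. Its inverse is bounded by an iterated exponential. In either case, for some $a\ge4$ and all small $t$,

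$$\|x(t)-z\|\le1/\log_{a-3}(1/t). \tag{11}$$

For large $b$ this gives $\|g(v)-z\|\le1/\exp_3v\le2^{-4^v}$.

Apply Lemma 3.1 to the coordinates of $x(1/\exp_av)$ and take a common gauge. Absorb the terms with bounded $\psi_i'$ into its constant. For large $b$, shifting and scaling the remaining $\psi_i$ gives functions $\chi_1,\dots,\chi_l$ and a constant $C$ with

$$4\|g^{[4^j]}(v)\|^{1/4^j}\le\max\big(\{C\}\cup\{\chi_i'(v):\chi_i(v)\le Cj\}\big)\qquad(v\ge0). \tag{12}$$

By increasing $b$, we may assume that each $\chi=\chi_i$ is nonnegative, $\chi'$ is positive and increasing, and $1/\chi'$ is $1$-Lipschitz. The gauge is bounded on compact intervals, uniformly in $n$. This gives the stated bound on $[0,1]$.

Let $h\ge l$ satisfy $2^h\ge4C+1$ and $2^h\ge2\chi_i'(0)$ for all $i$. For each $\chi$, give the cell starting at $p$ the length $2^{-r}$, where $r\ge h$ is the least integer with $2^r\ge2\chi'(p)$. On this cell, $\chi'\le2\chi'(p)\le2^r$. The cells therefore form a grid, and they cover $(0,\infty)$.

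Suppose $v\le j$ and $\chi(v)\le Cj$. At most $2^hj$ cells of length $2^{-h}$ precede the cell of $v$. On each shorter cell $\chi$ increases by at least $1/4$, so at most $4Cj$ of those precede it. The cell of $v$ is thus visible at level $j$, and $\chi'(v)\le1/\rho(j,v)$. By (12), these grids fit $g$. Pad the list with uniform grids. ∎

We now describe the algorithm, first with parameters and then without them. Fix any $x_0\in H_1$. An *evaluation* is one application of some $W_t$.

**Algorithm 3.1** Given positive integers $a,b,h,k$, put $n=4^{C_hk}$ and $\eta=2^{-(h+6)n}$, and define $t(v)$ by (10).

1. For $0\le s<n$, compute $y_s=(W_{t(s\eta)})^{n^3}x_0$. Form
$$g_i=\frac1{i!\,\eta^i}\sum_{s=0}^i(-1)^{i-s}\binom isy_s\qquad(0\le i<n).$$
2. List all plans of $h$ grids, recording only the first $\sigma C_hk$ cells of each grid.
3. For each pair $\pi,\pi'$ of listed plans, form the route of their union. Apply the procedure of Lemma 3.2 to $P_{j^*}(v)=\sum_{i<4^{j^*}}g_iv^i$, and put $Z(\pi,\pi')=P_k(k)$.
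4. Take the first $\pi$ that minimizes $\max_{\pi'}\|Z(\pi,\pi)-Z(\pi,\pi')\|$, and return $Z(\pi,\pi)$.

By Lemma 3.3, the recorded cells determine every route. The algorithm uses $n^4$ evaluations and at most $2^{h\sigma C_hk}$ plans.

**Algorithm 3.2** Enumerate the triples $(a,b,h)$ by increasing sum. Let $z_{i,k}$ be the output of Algorithm 3.1 for the $i$th triple, and put $\varepsilon_k=4\cdot2^{-4^k}$. Let $\log^*M$ be the least $j$ with $\log_jM\le1$. For $M=2,4,8,\dots$, perform the following stage.

1. Compute $\bar x_M=(W_{1/M})^{M^2}x_0$.
2. For each $i\le M$, let $k_i$ be the largest integer with $2^{4h\sigma C_hk_i}\le M$, where $h$ belongs to the $i$th triple. Compute $z_{i,k}$ for $1\le k\le k_i$.
3. Accept $i$ if $k_i\ge1$ and
$$\|z_{i,k_i}-\bar x_M\|\le\frac1{\log^*M},\qquad \|z_{i,k}-z_{i,k_i}\|\le2\varepsilon_k\quad(1\le k\le k_i). \tag{13}$$
4. Output $z_{i,k_i}$ for the least accepted $i$. If none is accepted, output $\bar x_M$.

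Let $u_N$ be the latest output after $N$ evaluations, or $x_0$ if there is none yet. The stages up to $M$ use at most $3M^2$ evaluations and polynomially many further scalar and vector operations.

**Theorem 3.1** Under the standing assumptions of Section II, the following hold.

(i) In arbitrary Hilbert spaces, $u_N$ converges strongly to the solution $z$ of (3).

(ii) If the problem is log-exp-analytic, there is $c>0$, depending on the problem, such that

$$\|u_N-z\|\le\exp(-N^c)\qquad\text{for all sufficiently large }N.$$

Proof. The proof has four steps.

Step 1. *Strong convergence.*

We have $\|\bar x_M-x(1/M)\|\le e^{-\delta M}\|x_0-x(1/M)\|$. The output of stage $M$ is within $1/\log^*M$ of $\bar x_M$. Lemma 2.1 gives (i).

Step 2. *Accuracy of the initial coefficients.*

Take $a,b$ from Lemma 3.4, and then take $h$ large. Since $n\ge4^{C_h}$, for every $k\ge1$ we have

$$\|y_s-g(s\eta)\|\le e^{-\delta t(1)n^3}\sup_t\|x_0-x(t)\|\le\eta^{n+1}.$$

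The $i$th forward difference quotient of $g$ is an average of $g^{(i)}$ over $[0,i\eta]$. Hence

$$\|g_i-g^{[i]}(0)\|\le n^2\eta\,2^{hn}+2\eta\le8^{-n}\qquad(i<n).$$

Step 3. *Accuracy of Algorithm 3.1 for this triple.*

Let $\pi^*$ fit $g$. Its union with any $\pi'$ also fits. By Lemma 3.2, every $Z(\pi^*,\pi')$ is within $2^{-4^k}$ of $g(k)$. The minimum in Algorithm 3.1 is therefore at most $2\cdot2^{-4^k}$.

For the selected $\pi$, it follows that $Z(\pi,\pi)$ is within $2\cdot2^{-4^k}$ of $Z(\pi,\pi^*)=Z(\pi^*,\pi)$. If the triple has index $i_0$, Lemma 3.4 now gives

$$\|z_{i_0,k}-z\|\le\varepsilon_k\qquad(k\ge1). \tag{14}$$

Step 4. *Selection of the triple.*

For each fixed $i$ there is $c_i>0$ with $4^{k_i}\ge M^{c_i}$ for large $M$. By (11), (14) and Step 1, the index $i_0$ is accepted at all late stages.

If an index $i$ is accepted infinitely often, then $z_{i,k_i}\to z$ along those stages. Passing to the limit in (13) gives $\|z_{i,k}-z\|\le2\varepsilon_k$ for every $k$. At all late stages, the selected index is such an index and is at most $i_0$. The error is thus at most $8\cdot2^{-M^{c'}}$, where $c'=\min_{i\le i_0}c_i$. The last completed stage has $M\ge\sqrt{N/12}$, which proves (ii). ∎

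For the lower bounds, we need functions that vanish at given points but have a comparatively large limit. For a real polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Put $\kappa(v)=\sqrt{v+2}$.

**Lemma 3.5** For each $\gamma>0$ there are $C$ and functions $\varphi_1,\dots,\varphi_r$ with the following properties. Each $\varphi_i$ is an iterate of $\kappa$, possibly the identity, multiplied by a constant in $[1,2)$. For any distinct $v_1,\dots,v_N\ge1$ and any $\Sigma\ge\sum(v_i+1)^2$, there is a polynomial $P$ such that

$$P(0)=1,\qquad\|P\|\le\exp(C\Sigma^\gamma),$$

and $F=P(e^{-\varphi_1},\dots,e^{-\varphi_r})$ vanishes at every $v_i$.

Proof. For $\gamma=1$, take $F(v)=\prod(1-e^{v_i}e^{-v})$. It suffices to pass from $\gamma$ to $0.9\gamma$. We may assume that $\Sigma$ is large.

Step 1. *A dense set of exponents.*

Fix an integer $K$ with $\theta=2^{1/K}-1<3^{-10}$. Let $\Theta$ consist of the nonzero combinations of $2^{s/K}$, $0\le s<K$, with nonnegative integer coefficients.

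The number $\theta^j$ is an integer combination of these generators with coefficients bounded by $3^j$. Greedy expansion in powers of $\theta$ therefore approximates any number in $[0,1]$ within $\theta^j$ by a combination with coefficients $O(3^j)$. Adding a fixed multiple of $\sum_s2^{s/K}$, of size $O(3^j)$, makes all the coefficients positive. We may then add any nonnegative integer. It follows that, for some $p_0=O(\Sigma^{1/10})$, every interval of length $1/(22\Sigma)$ in $[p_0,\infty)$ meets $\Theta$.

Step 2. *A function that is small on a large half-disc.*

Apply the assertion for $\gamma$ to $n=\lceil\Sigma^{0.9}\rceil$ distinct points $d_j\in[1,2]$. This gives $P_1$ and $F_1$ with $\log\|P_1\|=O(\Sigma^{0.9\gamma})$. On the right half-plane $|F_1|\le\|P_1\|$. Dividing out its zeros gives, for $|\arg u|\le\pi/4$ and $|u|\ge1$,

$$|F_1(u)|\le\|P_1\|\prod_j\Big|\frac{u-d_j}{u+d_j}\Big|\le\|P_1\|e^{-n/(7|u|)}.$$

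Put $F_0=F_1\circ\kappa$. On the half-disc $\mathcal D=\{\operatorname{Re}\zeta\ge-1,\ |\zeta+1|\le2\sqrt\Sigma\}$ we obtain

$$|F_0|\le\|P_1\|\exp(-\Sigma^{0.65}/14). \tag{15}$$

Step 3. *Correction at the given points.*

Suppose $q(p)=\sum c_ie^{-v_ip}$ satisfies $|q|\le1$ on $\Theta$. Step 1 and Lemma 2.3 give $|q|\le2$ on $[p_0,\infty)$. Define

$$R(\zeta)=\sum_i\frac{c_ie^{-p_0v_i}}{v_i-\zeta}.$$

On $\operatorname{Re}\zeta=-1$ this equals $\int_0^\infty q(p_0+p)e^{p\zeta}dp$, so $|R|\le2$ there. The maximum principle yields

$$|R(\zeta)|\le2\prod_i\Big|\frac{\zeta+2+v_i}{\zeta-v_i}\Big|\le2e^{2\sqrt\Sigma}\qquad(\zeta\in\partial\mathcal D).$$

Also $|e^{p_0\zeta}|\le\exp(O(\Sigma^{0.6}))$ on $\mathcal D$. By (15) and the residue theorem,

$$\Big|\sum_ic_iF_0(v_i)\Big|=\frac1{2\pi}\Big|\int_{\partial\mathcal D}F_0(\zeta)e^{p_0\zeta}R(\zeta)\,d\zeta\Big|\le\|P_1\|.$$

By separation in $\mathbb R^N$, the vector $(F_0(v_i))_i/\|P_1\|$ lies in the closed absolutely convex hull of the vectors $(e^{-pv_i})_i$, $p\in\Theta$. Hence a finite sum $\sum_{p\in\Theta}b_pe^{-pv}$ with $\sum|b_p|\le2\|P_1\|$ agrees with $F_0$ at every $v_i$.

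Subtract this sum from $F_0$. The result has the required form, with the functions $\varphi_i\circ\kappa$ and $2^{s/K}v$. Its polynomial has constant term $1$ and norm at most $3\|P_1\|$. ∎

Now take $H_1=H_2=\mathbb R^2$, $A=I$ and $B_1=B_2=0$, so that $\Omega=F(S)$. A *deterministic method* evaluates $S$ exactly at adaptively chosen points and returns $u_N$ after $N$ evaluations. Its other computations are unrestricted.

**Theorem 3.2** Fix any deterministic method.

(i) For every $\gamma>0$ there is a nonexpansive $S:\mathbb R^2\to\mathbb R^2$, definable in $\mathbb R_{\mathrm{an,exp}}$ and with a unique fixed point $z$, such that $\|u_N-z\|\ge\exp(-N^\gamma)$ for infinitely many $N$.

(ii) For every $k\ge1$ there is a nonexpansive $S:\mathbb R^2\to\mathbb R^2$, definable in some o-minimal structure and with a unique fixed point $z$, such that $\|u_N-z\|\ge1/\log_kN$ for infinitely many $N$.

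Proof. The first two steps serve both parts.

Step 1. *A family of mappings.*

For $m\ge2$, put $\phi(s)=1/\exp_m(1/s)$ and $\phi(0)=0$. Differentiation gives $\phi\le\phi'\le1$ on $(0,1]$.

Let $w,\omega$ be functions on $[-1,1]$. Assume that $|w|\le1/4$, that $w$ is $\frac12$-Lipschitz, that $|\omega(y)-y|\le1/16$, and that $|\omega'-1|\le1/2$. On the square $\mathcal Q=[-3/4,3/4]^2$, define $s=s(x)$ by $x=s+w(s)$, and put

$$G(x,y)=\Big(\operatorname{sgn}(s)\big(\phi(|s|)-\omega(y)^2\big)_+,\ 16\,\omega(y)\Big),\qquad S=\Big(I-\frac G{400}\Big)P_{\mathcal Q}.$$

The mapping $G$ is Lipschitz. Almost everywhere its Jacobian $T$ is upper triangular, with $0\le T_{11}\le2$, $T_{12}^2\le14T_{11}$ and $8\le T_{22}\le24$. Therefore

$$\langle Tp,p\rangle\ge\tfrac12T_{11}p_1^2+p_2^2\ge\|Tp\|^2/632\qquad(p\in\mathbb R^2),$$

and $S$ is nonexpansive. Its only fixed point in $\mathcal Q$ is the interior point $z=(w(0),\omega^{-1}(0))$. Since $F(S)$ is convex, there is no other.

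Step 2. *Answering the queries.*

We construct $\omega$ as in the lower bounds for root-finding in [24]. Start with $w=0$ and $\omega(y)=y$. Let $(X_n,Y_n)$ be the projection of the $n$th query onto $\mathcal Q$. Add either $0$ or $20^{-n}\prod_{j<n}(y-Y_j)$ to $\omega$, whichever makes $|\omega(Y_n)|$ larger. Answer with the current $S$.

The additions have total modulus at most $1/16$ on the complex disc $|y|\le3$. Thus the limit $\omega$ is analytic, the conditions of Step 1 persist, and earlier values $\omega(Y_j)$ are preserved.

Put $\mu_n=\min_{j\le n}|\omega(Y_j)|$, so that $1/40\le\mu_1\le1$. If $Y_n$ is within $\mu_{n-1}/4$ of an earlier $Y_j$, then $|\omega(Y_n)|\ge\mu_{n-1}/2$. Otherwise our choice gives $|\omega(Y_n)|\ge\frac12 20^{-n}(\mu_{n-1}/4)^{n-1}$. In both cases $\mu_n\ge(\mu_{n-1}/80)^n$. Induction gives

$$\mu_n^2\ge\exp(-e^{3n^2}).$$

Let $d_n$ be the largest number in $(0,1]$ with $\phi(d_n)\le\exp(-e^{3n^2})$. The first coordinate of $G(X_n,Y_n)$ vanishes whenever $|s(X_n)|\le d_n$. *Record* the number $s(X_n)$ if its modulus is at least $d_n/2$ when the query is made.

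Between queries we may add functions to $w$, subject to three rules:

- Each addition vanishes at all numbers recorded so far.
- The Lipschitz constants of all additions sum to at most $1/2$.
- For every $n$, the sup norms of the additions after query $n$ sum to at most $d_n/4$.

A recorded value $s(X_n)$ then never changes. An unrecorded value changes by at most $d_n/2$, so its modulus remains at most $d_n$. The final mapping $S$ therefore agrees with every answer.

Step 3. *Proof of (i).*

Take $m=2$, so that $d_n=1/(3n^2)$. Use the functions of Lemma 3.5 for the exponent $\gamma/6$. After $N$ queries, the nodes $v=1/|s|$ given by recorded numbers lie in $[1,6N^2]$. With $\Sigma=49N^5$, the lemma gives $F$ vanishing at these nodes and $\log\|P\|=O(N^{5\gamma/6})$.

Consider $s\mapsto F(1/|s|)$, with value $1$ at $0$. Its sup norm on $[-1,1]$ is at most $\|P\|$. Its Lipschitz constant is $O(\|P\|)$, because each nonconstant monomial has $s$-derivative at most $2v^2\exp(-\min_i\varphi_i(v))$ in modulus, where $v=1/|s|$.

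At each time $N=2^j$, $j\ge j_0$, put $\Delta_j=4\exp(-N^\gamma)$. After seeing $u_N$, add either $0$ or $\Delta_jF(1/|s|)$ to $w$. One of the two choices puts $w(0)$ at distance at least $\Delta_j/2$ from the first coordinate of $u_N$.

For large $j_0$ we have $\Delta_j\|P\|\le\exp(-N^\gamma/2)$, the rules of Step 2 hold, and $\sum_{i>j}\Delta_i\le\Delta_j/4$. The final error at time $N$ is thus at least $\Delta_j/4$.

The added polynomials sum to a power series with absolutely summable coefficients. Its arguments $e^{-\varphi_i(1/|s|)}$ lie in $[0,1/e]$. Hence $w$ and $S$ are definable.

Step 4. *Proof of (ii).*

Take $m=k+3$, so that $d_N=1/\log_{k+1}(3N^2)$ for large $N$. We choose times $N_j$ and orders $r_j$ inductively, with $r_1=1$.

A scaled smooth bump of height $4/\log_kN$, supported in $|s|<d_N/2$, has $C^{r_j}$ norm $o(d_N)$. Choose $N_j$ large, with $\Delta_j=4/\log_kN_j$ at most $\Delta_{j-1}/5$ when $j>1$. Polynomial approximation with interpolation then gives a polynomial $q_j$ vanishing at the recorded numbers, with

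$$q_j(0)=\Delta_j,\qquad\|q_j\|_{C^{r_j}[-2,2]}\le2^{-j-2}d_{N_j}.$$

Add $0$ or $q_j$ as in Step 3. The rules hold, and the final error at time $N_j$ is at least $\Delta_j/4$.

The current $w$ is a polynomial. Choose $L_j\ge L_{j-1}$, with $L_0=1$, to bound all its derivatives on $[-2,2]$. Then choose $r_{j+1}$ so that

$$\sum_{r_j<n\le r_{j+1}}\frac1{nL_j}\ge1.$$

Set $M_0=M_1=1$ and $M_n=nL_jM_{n-1}$ for $r_j<n\le r_{j+1}$. In this range the final $w$ satisfies $|w^{(n)}|\le L_j+1\le2M_n$. The sequence $M_n/n!$ is log-convex and $\sum M_{n-1}/M_n=\infty$. Lemma 2.4 applies to $w$ and to the analytic function $\omega$, which proves (ii). ∎

**Remark 3.1** Part (i) shows that the form of the rate in Theorem 3.1 is optimal for deterministic methods. In particular, no such method, including any cutting-plane method, converges linearly on all log-exp-analytic problems in the plane. Part (ii) shows that Theorem 3.1 does not extend to arbitrary o-minimal structures.

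## IV. Applications

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem is

$$\text{find }x\in C\text{ with }Ax\in Q. \tag{16}$$

Take the normal cones of $C$ and $Q$ as $B_1$ and $B_2$, and put $S=D=I$ and $f=0$. Then

$$W_tx=P_C\big(I+\tau A^*(P_Q-I)A\big)P_C\big((1-t)x\big).$$

**Corollary 4.1** If (16) is consistent, Algorithm 3.2 converges strongly to its minimum-norm solution. If, in addition, the spaces are finite-dimensional and $C,Q$ are definable, the error is eventually at most $\exp(-N^c)$ for some $c>0$ depending on the problem.

Proof. Here (3) characterizes the minimum-norm solution. Projections onto definable closed convex sets are definable, so Theorem 3.1 applies. ∎

The corollary covers closed convex sets described by finitely many exponential cone, relative entropy, log-determinant, semidefinite or real power constraints. It requires no Slater point.

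## V. Examples

The following examples are analytic; no numerical experiments are reported.

**Example 5.1** Take the function $\phi(s)=1/\exp_m(1/s)$ from the proof of Theorem 3.2. Extend it to an odd function that is constant on $[1,\infty)$. On $\mathbb R$, the mapping $S=I-\phi$ is nondecreasing, nonexpansive and definable, and $F(S)=\{0\}$.

Take $B_1=B_2=0$, $A=D=I$, $\xi=1$, $f\equiv1$ and $x_0=1$. Iteration (2) becomes

$$x_{n+1}=a_n+(1-a_n)Sx_n.$$

For every choice of $a_n\in[0,1]$ we have $Sx_n\le x_{n+1}\le1$. Hence $x_n\ge S^ns\ge s-n\phi(s)$ for all $s\in(0,1]$. For large $n$, taking $s=1/\log_m(n^2)$ gives

$$|x_n-z|\ge\frac1{\log_m(n^2)}-\frac1n .$$

Algorithm 3.2 evaluates the same mappings $W_t$, and its error is eventually at most $\exp(-N^c)$.

**Example 5.2** The three test problems of [5] have linear $B_1,B_2$, and $S$ is either linear or the coordinatewise sine. Sine is definable on bounded intervals, so Theorem 3.1(ii) applies with any definable contraction $f$. It still applies if the positive definite matrices $B_1,B_2$ used there are replaced by singular monotone matrices, or by zero.
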